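# A Short Proof of the Uniform Stable Limit Theorem for the LASSO under a Local Modulus Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dissertation [S] states a stable limit theorem for the LASSO, uniform over a class of designs, when the noise has regularly varying tails of index $\alpha\in(1,2)$. Its proof uses a central limit theorem of Andersen, Giné and Zinn, a multivariate infinitely divisible limit theorem, and an argmin theorem. We replace these by a telescoping sum, a Poisson coupling, and strong convexity.

The statement needs repair. As printed it is true, but only because its scaling makes the hypotheses inconsistent. We therefore allow any diverging scaling. Under the spectral, moment, eigenvalue and penalty conditions of [S], the laws of the estimators converge uniformly over the class. The estimators converge as processes if we add the majorizing measure condition of [S] and the local modulus condition that its proof requires. A counterexample shows that the latter cannot be omitted. With the same two repairs, we also obtain the rate stated in [S] for an increasing number of regressors.

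## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathfrak X$ | nonempty class of designs $X=(x_i)_{i\ge1}$, $x_i\in\mathbb R^p$ |
| $X_n$ | matrix with rows $x_1,\dots,x_n$ |
| $\lvert\cdot\rvert$, $\lVert\cdot\rVert$ | Euclidean norm; supremum norm on $\ell^\infty(\mathfrak X,\mathbb R^p)$ |
| $e_i$, $w_i$ | the map $X\mapsto x_i$; its norm $\lVert e_i\rVert$ |
| $\mathbb B$ | closed span of the $e_i$, a separable Banach space |
| $\rightsquigarrow$, $d_{BL}$ | weak convergence; bounded Lipschitz distance between laws |
| $\sum_i$ | sum over $1\le i\le n$ |
| $C$ | constant depending only on the quantities fixed in the hypotheses |

## 1. INTRODUCTION

In the regression model $Y=X_n\beta+\xi$, the LASSO with penalty $\lambda_n\ge0$ is
$$\hat\beta_n(X)\in\arg\min_u\big[\,|X_nu-Y|^2+\lambda_n\|u\|_1\big].$$
Knight and Fu [10] found its limit law for noise of finite variance. Theorem 3.4.4 of [S] concerns infinite variance and treats the estimator as a process indexed by $X\in\mathfrak X$. The other main result of [S], Theorem 4.2.1, is a rate for growing $p$. Both take their hardest step from Andersen, Giné and Zinn [1].

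Other general results cover parts of the argument. Kato [9] and Germain and Roueff [7] pass from convergence of objectives to convergence of argmin processes. Roueff and Soulier [14] obtain stable limits in Skorokhod space when the small jumps are negligible. With either approach, one must still control the noise uniformly over $\mathfrak X$.

We prove that estimate directly in Section 2.1. The method is chaining with truncation, as in Ossiander [12], [1] and Pollard [13]. The usual version [16, §2.5.2] builds nested partitions and stops each chain at its first large oscillation. Here each level is truncated separately and the remainders telescope, so neither device is needed.

The other ingredients are known. Converting a majorizing measure into finite covers follows Talagrand [15]. Separating large from small jumps is classical [2], and the Poisson approximation is Le Cam's [11]. The use of convexity follows Hjort and Pollard [8]. We quote without proof only Potter's bound and textbook facts on weak convergence in Polish spaces [4; 6, Ch. 11].

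Theorem 2.3.1 is the main result. Section 2.4 proves the printed statement and explains the repairs. Section 3 treats growing $p$.

### 1.1 Centering and Scaling

Throughout, the $\xi_i$ are i.i.d. and $G(t)=P\{|\xi_1|>t\}$ is regularly varying of index $-\alpha$, with $1<\alpha<2$. The tails are balanced: $P\{\pm\xi_1>t\}/G(t)\to d_\pm$. Choose $b_n$ with $nG(b_n)\to1$, so that $b_n=n^{1/\alpha+o(1)}$, and put
$$Z_{ni}=\xi_ie_i/b_n,\qquad Z_n=\sum_iZ_{ni}.$$
We assume $\|EZ_n\|\to0$. This is the centering condition (1.11) of [S], taken uniformly over the class, and it holds if $E\xi_1=0$.

Let $a_n\to\infty$ be positive, and set
$$C_n(X)=\frac{X_n^TX_n}{a_nb_n},\qquad \ell_n=\frac{\lambda_n}{b_n},\qquad g_n(u)=\|u+a_n\beta\|_1-\|a_n\beta\|_1.$$
Expanding the square shows that $\hat u_n(X)=a_n(\hat\beta_n(X)-\beta)$ minimizes $V_n(X,Z_n(X);\cdot)$, where
$$V_n(X,z;u)=\langle u,C_n(X)u\rangle-2\langle u,z\rangle+\ell_ng_n(u).\tag{1.1}$$
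In [S], $a_n=b_n$. The choice $a_n=n/b_n$ gives the usual Gram matrix $X_n^TX_n/n$.

### 1.2 Regular Variation

We keep the labels that [S] gives to its conditions.

**(D2)** For some $\kappa>0$, $\ \sup_n n^{-1}\sum_iw_i^{\alpha+\kappa}<\infty$.

Fix exponents $1<s<\alpha<r<\min(2,\alpha+\kappa)$. Potter's bound [5, Theorem 1.5.6] gives $t_0$ such that
$$G(y)/G(z)\le2\max\{(z/y)^r,(z/y)^s\}\qquad(y,z\ge t_0).$$

**Lemma 1.2.1.** *Assume (D2). For all large $n$, all $t>0$ and all $0<\eta\le1$,*
$$\sum_iE\|Z_{ni}\|^2\mathbf 1\{\|Z_{ni}\|\le\eta\}\le C\eta^{2-r},\tag{1.2}$$
$$\sum_iE\|Z_{ni}\|\mathbf 1\{\|Z_{ni}\|>t\}\le C(t^{1-r}+t^{1-s}).\tag{1.3}$$
*For each fixed $t>0$, we have $\max_{i\le n}P\{\|Z_{ni}\|>t\}\to0$ and*
$$\sum_i\Big|P\{\pm w_i\xi_i>tb_n\}-\frac{d_\pm w_i^\alpha}{nt^\alpha}\Big|\to0.\tag{1.4}$$

*Proof.* For large $n$ and all $v>0$,
$$nG(b_n/v)\le C(v^r+v^s).$$
If $b_n/v\ge t_0$, this is Potter's bound. Otherwise it follows from $n=O(b_n^r)$. Taking $v=w_i/t$ and averaging gives $\sum_iP\{\|Z_{ni}\|>t\}\le C(t^{-r}+t^{-s})$, which integrates to (1.2) and (1.3). The claim about the maximum holds because $\max_{i\le n}w_i=O(n^{1/r})=o(b_n)$.

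The monotone functions $v\mapsto nP\{\pm v\xi_1>b_n\}$ converge pointwise to $d_\pm v^\alpha$ on $[0,\infty)$, hence uniformly on bounded intervals. So, for fixed $W\ge1$, the indices with $w_i\le W$ contribute $o(1)$ to (1.4). The other indices contribute at most $C_tW^{r-\alpha-\kappa}$, by the displayed bound and (D2). Let $W\to\infty$. ∎

## 2. VARIABLE DESIGN, FIXED NUMBER OF REGRESSORS

For $0<\eta\le1$, write
$$Z_n-EZ_n=S_n^\eta+L_n^\eta.$$
Here $S_n^\eta$ is the centered sum of the small jumps $Z_{ni}\mathbf 1\{\|Z_{ni}\|\le\eta\}$, and $L_n^\eta$ is the centered sum of the large jumps $Z_{ni}\mathbf 1\{\|Z_{ni}\|>\eta\}$.

### 2.1 The Small Jumps

Let $\rho$ be any semimetric on $\mathfrak X$, with open balls $B(X,\delta)$. The choice in [S] is
$$\rho(X,\Psi)^\alpha=\max_j\limsup_n n^{-1}\sum_i|x_{ij}-\psi_{ij}|^\alpha.$$
Put $\theta=1-1/\alpha$.

**(D4)** For some Borel probability measure $\mu$ on $\mathfrak X$, the function $h(X,\delta)=(-\log\mu(B(X,\delta)))^\theta$ satisfies
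$$H:=\sup_X\int_0^\infty h(X,\delta)\,d\delta<\infty,\qquad \lim_{\epsilon\to0}\sup_X\int_0^\epsilon h(X,\delta)\,d\delta=0.$$

**(M)** There are $\sigma,l_0,n_0>0$ such that, for all $\Psi\in\mathfrak X$, $\delta>0$, $l\ge l_0$ and $n\ge n_0$,
$$\sum_iP\Big\{\sup_{X\in B(\Psi,\delta)}|Z_{ni}(X)-Z_{ni}(\Psi)|>\sigma\delta l^{-1/\alpha}\Big\}\le l.$$

Condition (M) follows from the local modulus hypothesis of [1], as quoted in [S, (3.2)]. It therefore holds whenever that theorem can be applied as [S] intends.

**Lemma 2.1.1.** *Assume (D4). There are finite families $\mathcal A_k$ of balls, with $\#\mathcal A_k\le\exp(2^{k+1})$ for large $k$, and balls $A_k(X)\in\mathcal A_k$ containing $X$, such that*
$$\epsilon_m:=\sup_X\sum_{k\ge m}2^{k\theta}\operatorname{rad}A_k(X)\to0.$$
*Each ball comes with a specified center and positive radius.*

*Proof.* Let $\delta_k(X)=\inf\{\delta>0:\mu(B(X,\delta))\ge\exp(-2^k)\}$. For $\delta<\delta_k(X)$ we have $h(X,\delta)\ge2^{k\theta}$, so $\delta_k(X)\le H2^{-k\theta}$. Summing a geometric series under the integral gives
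$$\sum_{k\ge m}2^{k\theta}\delta_k(X)=\int_0^\infty\sum_{k\ge m}2^{k\theta}\mathbf 1\{\delta<\delta_k(X)\}\,d\delta\le C\int_0^{H2^{-m\theta}}h(X,\delta)\,d\delta.$$
This tends to $0$ uniformly in $X$.

For each positive multiple $\delta\le H+1$ of $2^{-k}$, choose a maximal disjoint family of balls of radius $\delta$ and mass at least $\exp(-2^k)$. Double their radii and collect them all in $\mathcal A_k$. Then $\#\mathcal A_k\le(H+1)2^k\exp(2^k)$.

Given $X$, take the least such $\delta$ exceeding $\delta_k(X)$. By maximality, $B(X,\delta)$ meets a chosen ball of radius $\delta$. The double of that ball contains $X$ and has radius at most $2\delta_k(X)+2^{1-k}$. Since $\theta<1$, the claim follows. ∎

**Lemma 2.1.2.** *Assume (D2), (D4) and (M). For every $\epsilon>0$,*
$$\lim_{\eta\to0}\limsup_nP\{\|S_n^\eta\|>\epsilon\}=0.$$

*Proof.* It suffices to treat one of the $p$ coordinates. Let $f_i$ be that coordinate of $Z_{ni}\mathbf 1\{\|Z_{ni}\|\le\eta\}$, and let $S=\sum_i(f_i-Ef_i)$. Take $n$ and $m$ large, with $2^m\ge l_0$.

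For $k\ge m$ and $A\in\mathcal A_k$ with center $\Psi_A$, define
$$\Delta_i^A=\sup_{X\in A}|f_i(X)-f_i(\Psi_A)|,\qquad \tau_A=\sigma2^{-k/\alpha}\operatorname{rad}A,\qquad \chi_i^A=\mathbf 1\{\Delta_i^A\le\tau_A\}.$$
By (M), $\sum_iP\{\Delta_i^A>t\}\le2^k(\tau_A/t)^\alpha$ for $0<t\le\tau_A$. Hence
$$\sum_iP\{\chi_i^A=0\}\le2^k,\qquad \sum_iE(\Delta_i^A\chi_i^A)^2\le\frac{2^{k+1}\tau_A^2}{2-\alpha}.\tag{2.1}$$
We will telescope the truncated remainders
$$R_i^A(X)=(f_i(X)-f_i(\Psi_A))\chi_i^A,$$
which satisfy $|R_i^A(X)|\le\tau_A$ on $A$.

*One link.* Suppose $A\in\mathcal A_k$ meets $A'\in\mathcal A_{k+1}$. Put $\tau=\tau_A+\tau_{A'}$ and
$$D_i=(f_i(\Psi_{A'})-f_i(\Psi_A))\chi_i^A\chi_i^{A'},\qquad N_i=\tau(1-\chi_i^A\chi_i^{A'}).$$
For every $X\in A\cap A'$,
$$|R_i^A(X)-R_i^{A'}(X)-D_i|\le N_i.\tag{2.2}$$
Indeed, the left side vanishes if both indicators equal $1$, and is at most $\tau$ otherwise.

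Since the balls meet, $|D_i|\le\Delta_i^A\chi_i^A+\Delta_i^{A'}\chi_i^{A'}$. Let $K=8/(2-\alpha)$. By (2.1), $\sum_iEN_i\le3\cdot2^k\tau$, and each of the two independent sequences $W_i=D_i$ and $W_i=N_i$ satisfies
$$|W_i|\le\tau,\qquad \sum_iEW_i^2\le K2^k\tau^2.$$
The inequality $e^x\le1+x+x^2$ on $[-1,1]$ gives $Ee^{\pm(W_i-EW_i)/\tau}\le e^{EW_i^2/\tau^2}$. By Markov's inequality,
$$\Big|\sum_i(W_i-EW_i)\Big|\le(K+7)2^k\tau\tag{2.3}$$
except with probability $2\exp(-7\cdot2^k)$.

There are at most $\exp(6\cdot2^k)$ pairs $(A,A')$ at level $k$. So (2.3) holds for both sequences, all pairs and all $k\ge m$, outside an event of probability at most
$$\pi_m=4\sum_{k\ge m}\exp(-2^k).$$

*Summing the links.* Let
$$F_k(X)=\sum_i\big(R_i^{A_k(X)}(X)-ER_i^{A_k(X)}(X)\big).$$
Off the exceptional event, (2.2) and (2.3) give
$$|F_k(X)-F_{k+1}(X)|\le\Big|\sum_i(D_i-ED_i)\Big|+\sum_i(N_i+EN_i)\le C2^k\big(\tau_{A_k(X)}+\tau_{A_{k+1}(X)}\big).$$
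Now $2^k\tau_{A_k(X)}=\sigma2^{k\theta}\operatorname{rad}A_k(X)$, and $|F_k(X)|\le2n\tau_{A_k(X)}\to0$ as $k\to\infty$. Summing over $k\ge m$ yields
$$\sup_X|F_m(X)|\le C\epsilon_m,$$
with $C$ independent of $m$, $n$ and $\eta$.

Finally, take $\eta$ so small that $2\eta\le\min_{A\in\mathcal A_m}\tau_A$. Every indicator at level $m$ then equals $1$, so $F_m(X)=S(X)-S(\Psi_{A_m(X)})$. Apply Chebyshev's inequality and (1.2) at the finitely many centers:
$$P\{\|S\|>C\epsilon_m+\epsilon\}\le\pi_m+C\,\#\mathcal A_m\,\eta^{2-r}/\epsilon^2.$$
Let $n\to\infty$, then $\eta\to0$, then $m\to\infty$. ∎

### 2.2 Convergence of the Cross Term

**(D1)** The measures $n^{-1}\sum_iw_i^\alpha(d_+\delta_{e_i/w_i}+d_-\delta_{-e_i/w_i})$ converge weakly to a finite Borel measure $\varphi$ on the unit sphere of $\ell^\infty(\mathfrak X,\mathbb R^p)$. Terms with $w_i=0$ are omitted.

By the portmanteau theorem, $\varphi$ is carried by the closed set $\mathbb B$, so we work there. Let $\Phi$ be the image of $\alpha t^{-\alpha-1}dt\otimes\varphi(dv)$ under $(t,v)\mapsto tv$, $t>0$. The limit $Z_\infty(X)$ will be the centered stable vector with
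$$Ee^{\mathrm i\langle u,Z_\infty(X)\rangle}=\exp\int\big(e^{\mathrm i\langle u,y(X)\rangle}-1-\mathrm i\langle u,y(X)\rangle\big)\,\Phi(dy).\tag{2.4}$$
This is the strictly stable law intended in [S], where the radial exponent $-\alpha$ is misprinted as $-1/\alpha$.

**Lemma 2.2.1.** *Under (D1) and (D2), $L_n^\eta\rightsquigarrow L^\eta$ in $\mathbb B$. Here $L^\eta$ is a centered compound Poisson variable whose intensity $\nu$ is the restriction of $\Phi$ to $\{\|y\|>\eta\}$.*

*Proof.* Let $\nu_n$ be the sum of the laws of the $Z_{ni}$, restricted to the same set. By (1.4) and (D1),
$$\nu_n\{y:\|y\|>t,\ y/\|y\|\in E\}\to t^{-\alpha}\varphi(E)$$
for every $t\ge\eta$ and every $\varphi$-continuity set $E$. So the total masses converge, as do the masses of the polar rectangles $(t,t']\times E$. These rectangles form a $\pi$-system containing arbitrarily small neighborhoods of each point. Hence $\nu_n\rightsquigarrow\nu$ [4, Theorem 2.3].

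Let $q_i=P\{\|Z_{ni}\|>\eta\}$. The $i$th large jump is a sum of a Bernoulli$(q_i)$ number of independent copies of $Z_{ni}$ conditioned on $\|Z_{ni}\|>\eta$. That number can be coupled with a Poisson$(q_i)$ number so that they differ with probability at most $q_i^2$. Thus the uncentered sum is within total variation $\sum_iq_i^2\to0$ of
$$e^{-\nu_n(\mathbb B)}\sum_{k\ge0}\nu_n^{*k}/k!\,.$$
This series converges weakly, term by term and with dominated masses, to the same series for $\nu$.

It remains to subtract the means. The bound (1.3) gives uniform integrability, so $\int y\,d\nu_n\to\int y\,d\nu$ in norm. If $\nu\ne0$, this follows by applying Skorokhod's representation to the normalized measures. If $\nu=0$, it follows directly from (1.3). ∎

**Theorem 2.2.2.** *Assume (D1) and (D2).*

*(a) $\sup_Xd_{BL}(Z_n(X),Z_\infty(X))\to0$.*

*(b) If (D4) and (M) also hold, then $Z_n$ converges weakly in $\mathbb B$ to a random element $Z_\infty$ with marginals (2.4).*

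*Proof.* For (b), Lemmas 2.1.2 and 2.2.1 give
$$\limsup_nd_{BL}(Z_n,L^\eta)\le\limsup_nE\min(2,\|S_n^\eta\|)\to0\qquad(\eta\to0).$$
So the laws of $Z_n$ are Cauchy for the complete metric $d_{BL}$. Their limit is also the limit of $L^\eta$ as $\eta\to0$. For $f\in\mathbb B^*$,
$$Ee^{\mathrm if(L^\eta)}=\exp\int_{\|y\|>\eta}\big(e^{\mathrm if(y)}-1-\mathrm if(y)\big)\,\Phi(dy).$$
Since $\min(\|y\|,\|y\|^2)$ is $\Phi$-integrable, letting $\eta\to0$ identifies the law of $Z_\infty$ and gives (2.4).

For (a), use (1.2) in place of Lemma 2.1.2:
$$d_{BL}(Z_n(X),L^\eta(X))\le C\eta^{1-r/2}+\|EZ_n\|+d_{BL}(L_n^\eta,L^\eta).$$
The right side does not depend on $X$, so the same argument in $\mathbb R^p$ is uniform in $X$. ∎

### 2.3 LASSO

**(D5b)** There are $c>0$ and matrices $C_\infty(X)\succeq2cI$ such that $\sup_X\|C_n(X)-C_\infty(X)\|_{op}\to0$.

**(D6)** $\ell_n=\lambda_n/b_n\to\ell_\infty\in[0,\infty)$.

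The lower bound in (D5b) is printed in [S] with an operator norm, but is used there, as here, for the least eigenvalue. Define $V_\infty$ by (1.1), with
$$g_\infty(u)=\sum_{\beta_j\ne0}u_j\operatorname{sign}\beta_j+\sum_{\beta_j=0}|u_j|,$$
and let $\hat u_\infty(X)=\arg\min_uV_\infty(X,Z_\infty(X);u)$.

**Theorem 2.3.1.** *In the setting of Section 1.1, assume (D1), (D2), (D5b) and (D6). For all large $n$, the LASSO is unique for every $X$, and the following hold.*

*(a) $\sup_Xd_{BL}(\hat u_n(X),\hat u_\infty(X))\to0$.*

*(b) If (D4) and (M) also hold, then these $\hat u_n$ are uniformly tight Borel random elements of $\ell^\infty(\mathfrak X,\mathbb R^p)$, and $\hat u_n\rightsquigarrow\hat u_\infty$ in that space.*

*Proof.* Discard finitely many $n$, so that $C_n(X)\succeq cI$ for all $X$ and all $n\le\infty$. Each $g_n$ is convex, $\sqrt p$-Lipschitz and zero at $0$. Hence $V_n(X,z;\cdot)$ has a unique minimizer $U_n=U_n(X,z)$, and
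$$V_n(X,z;u)-V_n(X,z;U_n)\ge c|u-U_n|^2.\tag{2.5}$$
Add the inequalities (2.5) for $z$ and $z'$, each evaluated at the other's minimizer. Separately, use $V_n(X,z;U_n)\le V_n(X,z;0)=0$. The results are
$$c|U_n(X,z)-U_n(X,z')|\le|z-z'|,\qquad c|U_n(X,z)|\le2|z|+\sqrt p\,\ell_n.\tag{2.6}$$

Fix $R>0$. For $|z|\le R$, all the minimizers lie in one bounded ball. Since $a_n\to\infty$, eventually $g_n=g_\infty$ on that ball. So $|V_n-V_\infty|\le\gamma_n$ there, with $\gamma_n\to0$ independent of $X$ and $z$. Applying (2.5) to $V_\infty$ gives
$$\sup_{X,\ |z|\le R}c\,|U_n(X,z)-U_\infty(X,z)|^2\le2\gamma_n\to0.\tag{2.7}$$

Recall that $\hat u_n(X)=U_n(X,Z_n(X))$. By (1.2) and (1.3), $\sup_XE|Z_n(X)|$ is bounded. Thus (2.7) lets us replace $U_n$ by $U_\infty$, at a cost in $d_{BL}$ that vanishes uniformly in $X$. Part (a) follows from Theorem 2.2.2(a) and the Lipschitz bound in (2.6).

For (b), the maps $\mathcal U_n(z)(X)=U_n(X,z(X))$ are Lipschitz from $\mathbb B$ to $\ell^\infty(\mathfrak X,\mathbb R^p)$, by (2.6). Theorem 2.2.2(b) gives $\|Z_n\|=O_P(1)$. By (2.7) and continuous mapping,
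$$\hat u_n=\mathcal U_n(Z_n)=\mathcal U_\infty(Z_n)+o_P(1)\rightsquigarrow\mathcal U_\infty(Z_\infty)=\hat u_\infty.$$
All these variables lie in the closure of $\bigcup_{n\le\infty}\mathcal U_n(\mathbb B)$, which is Polish. Prokhorov's theorem gives uniform tightness. ∎

Theorem 3.4.4 of [S] also assumes total boundedness, a compactness condition (D3), and continuity of $C_\infty$, labeled (D5a). We did not need to assume these.

### 2.4 The Printed Statement and Its Repair

Theorem 3.4.4 of [S] asserts conclusion (b) with $a_n=b_n$ and without listing (M).

**Proposition 2.4.1.** *If $a_n=b_n$, then (D2) and (D5b) are incompatible, under either reading of the lower bound. In particular, Theorem 3.4.4 of [S] holds vacuously as printed.*

*Proof.* Since $\alpha<r<2$, (D2) gives
$$\|X_n^TX_n\|_{op}\le\sum_iw_i^2\le\Big(\sum_iw_i^r\Big)^{2/r}=O(n^{2/r})=o(b_n^2).$$
Hence $C_\infty=0$. ∎

Changing the scaling is not a sufficient repair.

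**Proposition 2.4.2.** *With $a_n=n/b_n$, there is a totally bounded class satisfying (D1)–(D6) of [S] for which $\|Z_n\|\to\infty$ and $\|\hat u_n\|\to\infty$ almost surely.*

*Proof.* Take symmetric noise, $p=1$, $\beta=0$ and $\lambda_n=b_n$. Fix $1<\gamma<\alpha$, and put
$$J=\{\lfloor k^\gamma\rfloor:k\ge2\},\qquad J_n=J\cap[1,n].$$
Then $\#J_n\sim n^{1/\gamma}$, so $J$ has density zero while $\#J_n/b_n\to\infty$. Let $\mathfrak X$ consist of all sequences with $x_i=1$ off $J$ and $x_i=\pm1$ on $J$.

We have $w_i=1$, $C_n=1$ and $\ell_n=1$, which give (D2), (D5) and (D6). Condition (D1) holds with $\varphi$ uniform on the two constant functions $\pm1$. The semimetric of [S] vanishes on $\mathfrak X\times\mathfrak X$, giving (D4) and total boundedness.

In (D3) of [S], take $I_\epsilon=\mathbb N\setminus J$ and let the weights $q_i$ be a large constant. Its requirements hold because $J$ has density zero and $|x_i|=\rho(X,0)$ on $I_\epsilon$, even for $X$ in the linear span of $\mathfrak X$.

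Choosing the signs on $J$ to agree with the noise, and then to oppose it, gives
$$\|Z_n\|\ge b_n^{-1}\sum_{i\in J_n}|\xi_i|\to\infty$$
by the strong law. Finally, $\hat u_n(X)$ minimizes $u^2-2uZ_n(X)+|u|$, so $\|\hat u_n-Z_n\|\le1/2$. ∎

This also refutes Theorem 3.3.1 of [S], on the cross term. When that proof checks the local modulus hypothesis, it treats the oscillation of $e_i$ on a ball of radius $\delta$ as at most $\delta w_i$. Conditions (D1)–(D4) do not imply this.

**Remark 2.4.3.** The hypotheses of Theorem 2.3.1(b) can hold for a class of infinite dimension. Take symmetric noise with $G(t)=t^{-\alpha}$ for $t\ge1$, and let $\lambda_n=b_n=n^{1/\alpha}$ and $a_n=n/b_n$. For $k\ge1$, let $X^k$ have entries $1\pm2^{-k}$, the sign in row $i$ being determined by the $k$th binary digit of $i$.

Condition (D2) is immediate, and equidistribution of binary digits gives (D1) and (D5b). For the semimetric of [S], the weights $\mu\{X^k\}=2^{-k}$ give $\mu(B(X,\delta))\ge\delta/4$ for $\delta\le1$, hence (D4). Also $|x_i-\psi_i|\le2\rho(X,\Psi)$, which gives (M) with $\sigma=2$.

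## 3. INCREASING NUMBER OF REGRESSORS

Now fix rows $x_i\in\ell^\infty$, and let $X_n$ use their first $p_n$ coordinates. Let $\beta\in\mathbb R^{p_n}$ have support $S$.

Lemmas 1.2.1, 2.1.1 and 2.1.2 use $\mathfrak X$ only as an index set. Replace it by the unit ball of $\ell^1$, and put $e_i(u)=\langle u,x_i\rangle$, so that $w_i=\|x_i\|_\infty$. Conditions (P1) and (P2) of [S] are then (D2) and (D4). We keep the assumptions of Section 1.1 and use the following compatibility condition.

**(P3)** For some $\zeta>0$ and all large $n$, $\ |X_nu|^2\ge\zeta^2a_nb_n\|u_S\|_1^2$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$.

**Theorem 3.1.** *Assume (P1)–(P3), (M) and $\lambda_n/b_n\to\infty$. With probability tending to one,*
$$\|\hat\beta_n-\beta\|_1\le\frac{2\lambda_n}{\zeta^2a_nb_n}.$$

*Proof.* Lemma 2.1.2 and (1.3) give $\|Z_n\|=O_P(1)$. So $\|X_n^T\xi\|_\infty\le\lambda_n/4$ with probability tending to one.

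The rest is the standard calculation of [3], also used in [S]. On that event, put $u=\hat\beta_n-\beta$ and compare the objective at $\hat\beta_n$ and at $\beta$:
$$|X_nu|^2\le\tfrac12\lambda_n\|u\|_1+\lambda_n(\|u_S\|_1-\|u_{S^c}\|_1).$$
This puts $u$ in the cone of (P3), and therefore
$$|X_nu|^2+\tfrac12\lambda_n\|u\|_1\le2\lambda_n\|u_S\|_1\le\frac{2\lambda_n|X_nu|}{\zeta\sqrt{a_nb_n}}\le|X_nu|^2+\frac{\lambda_n^2}{\zeta^2a_nb_n}.\qquad∎$$

**Remark 3.2.** Theorem 4.2.1 of [S] takes $a_n=b_n$ and does not list (M). Its version of (P3) divides by $\|u_S\|_1$, and so presupposes $S\ne\emptyset$. It too holds vacuously. By the calculation in Proposition 2.4.1, the columns have length $o(b_n)$ uniformly, so (P3) fails at a coordinate vector supported in $S$.

**Remark 3.3.** For $a_n=n/b_n$, condition (M) again cannot be omitted. Take symmetric noise and $J$ as in Proposition 2.4.2. Let the first column be the indicator of $\mathbb N\setminus J$. Let the other columns list all finitely supported $\{0,\pm1\}$-valued sequences on $J$, and choose $p_n$ so that every sign pattern on $J_n$ occurs. Put $\beta=(1,0,\dots)$ and $\lambda_n=b_n\log n$.

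The seminorm of [S] reduces to $|u_1|$, and $|X_nu|^2\ge(n-\#J_n)u_1^2$, so (P1)–(P3) hold. The error $u=\hat\beta_n-\beta$ satisfies the optimality condition $\|X_n^T(\xi-X_nu)\|_\infty\le\lambda_n/2$. Using the column that matches the signs of the noise on $J_n$, we get
$$\#J_n\,\|u\|_1\ge\sum_{i\in J_n}|\xi_i|-\lambda_n/2.$$
Thus $\liminf_n\|u\|_1\ge E|\xi_1|>0$ almost surely, although $\lambda_n/(a_nb_n)\to0$.

## 4. CONCLUSIONS

The limit theorem rests on three facts. The large jumps converge to a compound Poisson variable, the small jumps are negligible, and the LASSO is a Lipschitz function of the cross term. Only the second uses the geometry of the class, and its proof comes down to summing inequality (2.2).

Both main theorems of [S] hold as printed, because their hypotheses are inconsistent. Theorems 2.3.1 and 3.1 give versions with content. Uniform convergence of the laws needs only the change of scaling. Convergence as a process and the rate for growing $p$ also use (M), and both can fail without it.

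## REFERENCES

[S] The source dissertation on LASSO asymptotics under regularly varying noise. Theorems, equations and conditions are cited by its numbering.

[1] N. T. Andersen, E. Giné and J. Zinn, The central limit theorem for empirical processes under local conditions: the case of Radon infinitely divisible limits without Gaussian component, *Trans. Amer. Math. Soc.* 308 (1988), 603–635.

[2] A. Araujo and E. Giné, *The Central Limit Theorem for Real and Banach Valued Random Variables*, Wiley, 1980.

[3] P. Bickel, Y. Ritov and A. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, *Ann. Statist.* 37 (2009), 1705–1732.

[4] P. Billingsley, *Convergence of Probability Measures*, 2nd ed., Wiley, 1999.

[5] N. Bingham, C. Goldie and J. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[6] R. M. Dudley, *Real Analysis and Probability*, Cambridge University Press, 2002.

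[7] J.-F. Germain and F. Roueff, Weak convergence of the regularization path in penalized M-estimation, *Scand. J. Statist.* 37 (2010), 477–495.

[8] N. L. Hjort and D. Pollard, Asymptotics for minimisers of convex processes, manuscript, 1993.

[9] K. Kato, Asymptotics for argmin processes: convexity arguments, *J. Multivariate Anal.* 100 (2009), 1816–1829.

[10] K. Knight and W. Fu, Asymptotics for lasso-type estimators, *Ann. Statist.* 28 (2000), 1356–1378.

[11] L. Le Cam, An approximation theorem for the Poisson binomial distribution, *Pacific J. Math.* 10 (1960), 1181–1197.

[12] M. Ossiander, A central limit theorem under metric entropy with $L_2$ bracketing, *Ann. Probab.* 15 (1987), 897–919.

[13] D. Pollard, Maximal inequalities via bracketing with adaptive truncation, *Ann. Inst. H. Poincaré Probab. Statist.* 38 (2002), 1039–1052.

[14] F. Roueff and P. Soulier, Convergence to stable laws in the space $D$, arXiv:1211.4817.

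[15] M. Talagrand, Majorizing measures without measures, *Ann. Probab.* 29 (2001), 411–417.

[16] A. van der Vaart and J. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.
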